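\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{{\rm T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\set}[1]{\mathcal{#1}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\soft}{S}

\begin{document}

\title{Explicit grouping bounds and a sharp grouping threshold for simplified sparse CCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplified sparse canonical correlation analysis (SCCA) model maximizes a cross-covariance under L1 and L2 constraints. Liu, Long and Shen bounded the difference between the weights that it gives to two correlated variables. Their bound requires both variables to be selected, and it is inversely proportional to a Lagrange multiplier that is assumed positive but is not bounded from below. In this paper, we bound that multiplier at every global optimum, for an arbitrary design and an arbitrary signal observed in Gaussian noise. The result is a grouping inequality for all pairs of variables with an explicit constant, which cannot be improved in general by more than a factor of two. Its failure probability is exponentially small in the effective number of groups that fit in the L1 budget. We also locate the exact threshold for grouping. As the design approaches linearly independent groups of identical variables, the model almost surely equalizes weights and selects whole groups if and only if the squared L1 budget exceeds the largest group size.
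\end{abstract}

\section{Introduction}

Canonical correlation analysis (CCA) \cite{hotelling} relates two data sets $X\in\real^{n\times p}$ and $Y\in\real^{n\times q}$ through a pair of linear combinations $Xu$ and $Yv$. In high dimensions, a popular variant is the simplified sparse CCA (SCCA) model \cite{witten}, which maximizes $u^\T X^\T Yv$ over unit Euclidean balls subject to L1 budgets $c_1$ and $c_2$. In applications such as imaging genetics the variables come in highly correlated groups. One then wants a grouping effect: the members of a group should receive similar weights and be selected together.

Zou and Hastie \cite{zou} proved a grouping inequality for the elastic net, and Zhou \cite{zhou} removed its sign condition. Du et al.\ \cite{du} obtained grouping bounds for SCCA with an additional graph penalty. For the simplified SCCA model itself, the best result we know of is that of Liu, Long and Shen \cite[Theorem III.2]{liu}. For standardized data with $r_{ij}=x_i^\T x_j$, it states that an optimal solution with $u_iu_j>0$ satisfies
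\begin{equation}\label{eq:old}
|u_i-u_j|\le\frac1{\alpha_1}\min\Big(\sigma_{\max}(Y),\,c_2\sqrt{\textstyle\sum_\ell\max_k y_{\ell k}^2}\Big)\sqrt{(1-r_{ij})/2},
\end{equation}
provided that the multiplier $\alpha_1$ of the L2 constraint is positive. A similar bound holds when $u_iu_j<0$.

However, $\alpha_1$ differs from the ridge parameter of the elastic net in that the user does not choose it. It is determined by the solution of a nonconvex problem, and it can vanish as fast as $\sqrt{1-r_{ij}}$. Thus \eqref{eq:old} does not imply that the two weights approach each other as $r_{ij}\to1$. Nor does it address joint selection, since both weights are assumed nonzero.

This paper makes the following contributions.
\begin{itemize}
\item We prove an a priori lower bound on $\alpha_1$ when $Y$ contains Gaussian noise (Theorem~\ref{thm:main}). It turns \eqref{eq:old} into an explicit inequality with no assumption on the signs, the support or the active constraints of the solution. The signal is arbitrary, and $p$ and $q$ may exceed $n$. No such inequality holds for all $Y$ (Remark~\ref{rem:noise}).
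\item We show that nearly identical variables are almost surely weighted and selected as groups exactly when $c_1^2$ exceeds the largest group size (Theorem~\ref{thm:select}). This proves the joint selection asserted in \cite{liu} above the threshold, and shows that it can fail at and below the threshold.
\item We show that the constant in the inequality is optimal up to a factor of two, and that the exponent in its failure probability is optimal (Section~\ref{sec:examples}).
\end{itemize}

The proof draws on several known ideas. That noise makes near-ties unlikely is a principle of smoothed analysis \cite{spielman,beier}. Related Gaussian estimates concern the Hessian of a smoothed maximum \cite{abernethy} and near-maximizers of Gaussian processes \cite{ota}. We use exact penalization \cite{bertsekas}, a change of variables along a monotone shift \cite{ustunel}, and Vitale's inequality \cite{vitale}. The new step is to convert a small multiplier into a large Jacobian for an auxiliary problem, by a shift that remains injective when the data are standardized.

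\emph{Notation}: The columns of $X$ are $x_i$, and similarly for other matrices. We write $\|\cdot\|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. A vector is standardized if it has zero mean and unit norm. Soft-thresholding, $\soft(a,\lambda)={\rm sign}(a)(|a|-\lambda)_+$, acts on vectors entrywise.

\section{Sparse CCA model}\label{sec:model}

Let $X$ and $Y$ have standardized columns. The simplified SCCA model is
\begin{equation}\label{eq:model}
\underset{u\in\set U,\ v\in\set V}{\text{maximize}}\ \ u^\T X^\T Yv,\qquad
\set U=\{\|u\|\le1,\ \|u\|_1\le c_1\},\quad \set V=\{\|v\|\le1,\ \|v\|_1\le c_2\}.
\end{equation}
Optimal always means globally optimal. We assume $1\le c_1^2<p$, since otherwise one constraint on $u$ is redundant. We also assume $c_2\ge1$, since smaller values only rescale the case $c_2=1$. Results are stated for $u$. Those for $v$ follow by exchanging $X$ and $Y$ in hypotheses and conclusions.

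Let $(u,v)$ be optimal, and call $a=X^\T Yv$ its score vector. The subproblem in $u$ is convex and strictly feasible, so there are $\beta,\lambda\ge0$ with
\begin{equation}\label{eq:kkt}
a\in\beta u+\lambda\,\partial\|u\|_1,\qquad \beta(1-\|u\|)=0,\qquad \lambda(c_1-\|u\|_1)=0.
\end{equation}
These conditions give $\beta+\lambda c_1=a^\T u$, so the pairs $(\beta,\lambda)$ form a compact set. Unless stated otherwise, we take the pair with the largest $\beta$. In the notation of \eqref{eq:old}, $\beta=2\alpha_1$.

\subsection{Noise model}

The design $X$ is fixed. The matrix $Y$ is obtained by standardizing noisy measurements:
\begin{equation}\label{eq:noise}
W=M+Z,\qquad y_k=w_k/\|w_k\|\quad(1\le k\le q).
\end{equation}
Here $M$ is any column-centered matrix, and $Z$ is obtained by centering the columns of a matrix of independent $\set N(0,1)$ entries. Thus $Z$ is standard Gaussian in the space of column-centered matrices. Standardization removes scale, so \eqref{eq:noise} allows a different noise variance in each column. By conditioning, $(X,M)$ may also be random and independent of $Z$.

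\subsection{Design parameters}

Put $K=\lfloor c_1^2\rfloor+1\le p$. For a nonzero $s\in\{0,\pm1\}^p$, let $P_s$ be the orthogonal projection onto the vectors that are supported in the support of $s$ and orthogonal to $s$. Then $H_s=XP_sX^\T$ is the scatter matrix of the points $s_ix_i$ with $s_i\neq0$. Let $\set S$ be the set of such $s$ with exactly $K$ nonzero entries. Define
\begin{equation}\label{eq:param}
\tau=\min_{s\in\set S}\tr H_s,\qquad
d=\min_{s\in\set S}\frac{\tr H_s}{\lambda_{\max}(H_s)},\qquad
\omega=\E\max_{u\in\set U,\,v\in\set V}u^\T X^\T Zv .
\end{equation}
None of these depends on the signal or on the solution. Since $\tr H_s=K-\|Xs\|^2/K$, we have $\tau>0$ unless $K$ columns of $X$ coincide up to sign. When $\tau>0$, the effective rank $d$ is defined and is at least one.

Let $\Lambda$ be the largest eigenvalue of any $K\times K$ principal submatrix of $X^\T X$. Then $\|Xs\|^2\le K\Lambda$ and $\lambda_{\max}(H_s)\le\Lambda$. Also, the entries of $X^\T Z$ are standard normal. Hence
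\begin{equation}\label{eq:simple}
\tau\ge K-\Lambda,\qquad d\ge K/\Lambda-1,\qquad \omega\le c_1c_2\sqrt{2\log(2pq)}.
\end{equation}
For example, suppose that the groups have at most $m<K$ members and that $|r_{ij}|\le\rho$ between groups. Gershgorin's theorem gives $\Lambda\le m+(K-m)\rho$, so $\tau\ge(1-\rho)(K-m)$, however strong the within-group correlations are. If $\rho=0$, then $d\ge K/m-1$.

\section{Grouping effect analysis}

We begin with a deterministic lemma. Its first part is the analogue for \eqref{eq:model} of Zhou's observation \cite{zhou}.

\begin{lem}\label{lem:det}
Let $(u,v)$ be optimal for \eqref{eq:model}, and put $R=\min(\sigma_{\max}(Y),c_2)$.
\begin{itemize}
\item[(i)] If $\beta>0$, then for all $i,j$ and $\varepsilon=\pm1$,
\begin{equation}\label{eq:det}
|u_i-\varepsilon u_j|\le\frac{|(x_i-\varepsilon x_j)^\T Yv|}{\beta}\le\frac R\beta\sqrt{2(1-\varepsilon r_{ij})}.
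\end{equation}
\item[(ii)] For $0\le\ell<\|a\|_\infty$ put $\zeta(\ell)=\|\soft(a,\ell)\|_1/\|\soft(a,\ell)\|$. If $\zeta(\ell)>c_1$, then $\lambda>\ell$ and $\beta\le\|\soft(a,\ell)\|$.
\end{itemize}
\end{lem}

\begin{proof}
Read entrywise, \eqref{eq:kkt} gives $\beta u=\soft(a,\lambda)$. Soft-thresholding is odd and 1-Lipschitz, which proves the first inequality. The second follows from $\|Yv\|\le\sigma_{\max}(Y)$ and $\|Yv\|\le\|v\|_1$.

The function $\zeta$ is continuous. On an interval where $\soft=\soft(a,\ell)$ has $N$ nonzero entries, its derivative is $(\|\soft\|_1^2-N\|\soft\|^2)/\|\soft\|^3\le0$. If $\beta>0$, then $\beta=\|\soft(a,\lambda)\|$ and $\zeta(\lambda)=\|u\|_1\le c_1$. If $\beta=0$, then $\lambda\ge\|a\|_\infty$. Part (ii) follows in both cases.
\end{proof}

Since $\sum_\ell\max_ky_{\ell k}^2\ge1$, part (i) contains \cite[Theorem III.2]{liu}. It also covers zero weights. To control $\beta$ we use the following change of variables.

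\begin{lem}\label{lem:shift}
Let $Z$ be standard Gaussian in a Euclidean space, let $\set K$ be a compact subset, and let $t>0$. Let $\set A$ be a finite disjoint union of Borel sets, on each of which $\Phi:\set A\to\set K$ agrees with a $C^1$ map defined on an open set. Suppose that $T(z)=z+t\Phi(z)$ is injective on $\set A$ and that $\det(I+tD\Phi)\ge J>0$ on each piece. Then
\[
\PP(Z\in\set A)\le J^{-1}\exp\Big(t\,\E\max_{g\in\set K}\langle Z,g\rangle\Big).
\]
\end{lem}

\begin{proof}
Let $\varphi$ be the density of $Z$, and put $\psi(z)=\varphi(z)\exp\max_{g\in\set K}\big(t\langle z,g\rangle-t^2\|g\|^2/2\big)$. Expanding $\|T(z)-t\Phi(z)\|^2$ shows that $\varphi(z)\le\psi(T(z))$. By the area formula and injectivity,
\[
J\,\PP(Z\in\set A)\le\int_{\set A}\psi(T(z))\det DT(z)\,dz\le\int\psi .
\]
Vitale's inequality \cite{vitale} states that a bounded centered Gaussian process $(\xi_g)$ satisfies $\E\exp\sup_g(\xi_g-\frac12\E\xi_g^2)\le\exp\E\sup_g\xi_g$. Apply it with $\xi_g=t\langle Z,g\rangle$.
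\end{proof}

We can now state the main result. Let $\set E_L$ be the event that $\max_k\|w_k\|\le L$. Let $\gamma(Y)$ be the smallest squared distance from a column of $Y$ to the span of $K$ columns of $X$.

\begin{thm}\label{thm:main}
Assume \eqref{eq:noise} and $\tau>0$. Let $\set B_b$ be the event that some optimal solution of \eqref{eq:model} has $\beta<b$. For $b>0$, outside $\set B_b$ every optimal solution has a strongly active L2 constraint on $u$ and satisfies
\begin{equation}\label{eq:main}
|u_i-\varepsilon u_j|\le\frac Rb\sqrt{2(1-\varepsilon r_{ij})}\qquad\text{for all }i,j\text{ and }\varepsilon=\pm1 .
\end{equation}
For every signal $M$, every $L>0$ and every $\theta\in(0,1)$, the following hold.
\begin{itemize}
\item[(i)] If $b=\theta\,\dfrac{\tau}{L\omega}$ and $\gamma_0>0$, then
\[
\PP\big(\set B_b\cap\set E_L\cap\{\gamma(Y)\ge\gamma_0\}\big)\le\gamma_0^{-1}\big(\theta e^{1-\theta}\big)^{d}.
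\]
\item[(ii)] If $d>1$ and $b=\theta\Big(1-\dfrac1d\Big)\dfrac{\tau}{L\omega}$, then
\[
\PP(\set B_b\cap\set E_L)\le\big(\theta e^{1-\theta}\big)^{d-1}.
\]
\end{itemize}
\end{thm}

\begin{proof}
Inequality \eqref{eq:main} follows from Lemma~\ref{lem:det}. We prove the probability bounds in five steps.

\emph{Step 1: an auxiliary problem.} Define
\begin{equation}\label{eq:aux}
F_b(Y)=\max_{u\in\set U,\,v\in\set V}\Big\{u^\T X^\T Yv+\frac b2\big(1-\|u\|^2\big)\Big\}\ \ge\ F_0(Y).
\end{equation}
Suppose that $F_b=F_0$, and let $(u,v)$ be optimal for \eqref{eq:model}. Then $\|u\|=1$, and $u$ also maximizes the concave function $u'\mapsto a^\T u'-\frac b2\|u'\|^2$ on $\set U$. The optimality conditions of that problem are \eqref{eq:kkt} with $\beta$ replaced by $b+\nu$ for some $\nu\ge0$. Thus $\beta\ge b$. We conclude that $\set B_b\subseteq\{F_b>F_0\}$.

An extreme point of $\set V$ of norm less than one would be a vertex of the L1 ball, which is impossible because $c_2\ge1$. So we may restrict \eqref{eq:aux} to unit vectors $v$. Choose finite sets $\set V_1\subseteq\set V_2\subseteq\cdots$ whose union is a dense subset of the unit vectors in $\set V$. Let $F_b^N$ be \eqref{eq:aux} with $\set V_N$ in place of $\set V$. The events $\{F_b^N>F_0\}$ increase to $\{F_b>F_0\}$. It therefore suffices to prove the bounds for
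\[
\set A=\{F_b^N>F_0\}\cap\set E_L
\]
with $N$ fixed. In case (i) we also intersect $\set A$ with $\{\gamma(Y)\ge\gamma_0\}$. We regard $\set A$ as a set of matrices $W$ with nonzero columns.

\emph{Step 2: the form of the maximizer.} For $W\in\set A$, let $v$ be the first element of $\set V_N$ that attains $F_b^N(Y)$, and put $a=X^\T Yv$. The corresponding maximizer $u$ is the Euclidean projection of $a/b$ onto $\set U$. Thus $(u,v)$ is a Borel function of $Y$ alone. Since $F_b^N>F_0$, we have $\|u\|<1$. Hence $a\in bu+\lambda\,\partial\|u\|_1$, where $\lambda$ now denotes the L1 multiplier of the auxiliary problem.

If $\lambda=0$, then $u=a/b$. If $\lambda>0$, put $s'={\rm sign}(u)$. Then $u^\T s'=c_1$ and $P_{s'}a=bP_{s'}u$, so
\[
u=c_1s'/\|s'\|^2+P_{s'}a/b .
\]
The support of $u$ then has size at least $\|u\|_1^2/\|u\|^2>c_1^2$, and hence at least $K$. In both cases,
\begin{equation}\label{eq:affine}
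u=u^0+b^{-1}PX^\T Yv,\qquad P\succeq P_s\ \text{ for some }s\in\set S ,
\end{equation}
where $(u^0,P,v)$ belongs to a fixed finite list. In the second case $s$ is any restriction of $s'$ to $K$ nonzero entries. We partition $\set A$ into Borel pieces according to the first triple in the list that represents $(u,v)$ in this way.

\emph{Step 3: an injective shift.} Put $\Phi(W)=Xuv^\T$ and $T(W)=W+t\Phi(W)$ with $t>0$. Take $W,W'\in\set A$, and use primes for the objects attached to $W'$. Comparing each maximizer with the other and adding the two inequalities gives $\langle\Phi-\Phi',Y-Y'\rangle\ge0$. Moreover,
\[
\langle W-W',Y-Y'\rangle=\frac12\sum_k\big(\|w_k\|+\|w_k'\|\big)\|y_k-y_k'\|^2 .
\]
If $T(W)=T(W')$, taking the inner product with $Y-Y'$ therefore forces $Y=Y'$. Then $\Phi=\Phi'$, and so $W=W'$.

\emph{Step 4: the Jacobian.} On a fixed piece, \eqref{eq:affine} expresses $\Phi$ as a smooth function of $W$. Its derivative in a direction $\Delta$ with columns $\Delta_k$ is
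\[
D\Phi[\Delta]=\frac1b\,XPX^\T\Big(\sum_k\frac{v_k}{\|w_k\|}(I-y_ky_k^\T)\Delta_k\Big)v^\T .
\]
This map factors through $\xi\mapsto\xi v^\T$. The identity $\det(I+AB)=\det(I+BA)$ gives
\[
\det DT=\det\Big(I+\frac tb\,XPX^\T\,\Gamma\Big),\qquad
\Gamma=\sum_k\frac{v_k^2}{\|w_k\|}(I-y_ky_k^\T)\succeq\frac{I-Q}{L},
\]
where $Q=\sum_kv_k^2y_ky_k^\T$ is positive semidefinite with trace one. For positive semidefinite $A$ and $B$, the quantity $\det(I+AB)$ is nondecreasing in each argument. Put $\kappa=t/(bL)$ and $C=(I+\kappa H_s)^{-1}\kappa H_s$. Then
\begin{equation}\label{eq:jac}
\det DT\ge\det\big(I+\kappa H_s(I-Q)\big)=\det(I+\kappa H_s)\det(I-CQ)\ge\det(I+\kappa H_s)\big(1-\tr(CQ)\big).
\end{equation}
The last inequality holds because the eigenvalues of $CQ$ lie in $[0,1]$.

Let $h=\tr H_s\ge\tau$ and $r=h/\lambda_{\max}(H_s)\ge d$. Concavity of $z\mapsto\log(1+\kappa z)$ on $[0,h/r]$ gives $\det(I+\kappa H_s)\ge(1+\kappa h/r)^r$. We bound the remaining factor in \eqref{eq:jac} in two ways, using that $(1+z/r)^r$ increases with both $z>0$ and $r>0$.

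First, $C$ is dominated by the orthogonal projection onto the span of $\{x_i:s_i\ne0\}$. Thus $1-\tr(CQ)\ge\gamma(Y)$, and in case (i)
\begin{equation}\label{eq:J1}
\det DT\ge\gamma_0(1+\kappa\tau/d)^d .
\end{equation}
Second, $1-\tr(CQ)\ge1-\lambda_{\max}(C)=(1+\kappa h/r)^{-1}$. In case (ii), with $d'=d-1$ and $\tau'=(1-1/d)\tau$, this gives
\begin{equation}\label{eq:J2}
\det DT\ge\Big(1+\frac{\kappa h(1-1/r)}{r-1}\Big)^{r-1}\ge(1+\kappa\tau'/d')^{d'} .
\end{equation}

\emph{Step 5: the probability bound.} Translate by $M$ and apply Lemma~\ref{lem:shift} with $\set K=\{Xuv^\T:u\in\set U,\ v\in\set V\}$. In case (i) we have $\kappa\tau=t\omega/\theta$, so \eqref{eq:J1} yields
\[
\PP(W\in\set A)\le\gamma_0^{-1}e^{t\omega}\Big(1+\frac{t\omega}{\theta d}\Big)^{-d}.
\]
The choice $t=d(1-\theta)/\omega$ proves (i). The same computation with \eqref{eq:J2} proves (ii).
\end{proof}

Part (i) applies whenever $\tau>0$, while part (ii) is more convenient for large budgets. With \eqref{eq:simple}, it gives a bound with numerical constants.

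\begin{cor}\label{cor:explicit}
Assume \eqref{eq:noise}, $c_1^2\ge4\Lambda$, and that the columns of $M$ have norm at most $\mu\sqrt n$. With probability at least $1-qe^{-n/2}-e^{-0.3c_1^2/\Lambda}$, every optimal solution satisfies
\[
\beta\ge\frac{c_1}{8(\mu+2)c_2\sqrt{2n\log(2pq)}}
\]
and, for all $i,j$ and $\varepsilon=\pm1$,
\[
|u_i-\varepsilon u_j|\le16(\mu+2)\,\frac{c_2^2}{c_1}\,\rho_{ij}^{\varepsilon}\sqrt{n\log(2pq)\,(1-\varepsilon r_{ij})} .
\]
Here $\rho_{ij}^\varepsilon\le1$ is the largest absolute correlation between $x_i-\varepsilon x_j$ and a column of $Y$, taken to be zero if $x_i=\varepsilon x_j$.
\end{cor}

\begin{proof}
Take $L=(\mu+2)\sqrt n$. Gaussian concentration gives $\PP(\set E_L)\ge1-qe^{-n/2}$. By \eqref{eq:simple}, $(1-1/d)\tau\ge K-2\Lambda\ge c_1^2/2$ and $d-1\ge c_1^2/(2\Lambda)$. Apply Theorem~\ref{thm:main}(ii) with $\theta=1/4$, for which $\theta e^{1-\theta}<e^{-0.6}$. Finally, use the first inequality in \eqref{eq:det} and $\|v\|_1\le c_2$.
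\end{proof}

If $\rho_{ij}^\varepsilon$ is at the chance level $O(\sqrt{\log(2pq)/n})$, the sample size cancels. The largest weight is at least $1/c_1$ in magnitude. Relative to it, the difference of weights is then $O\big((1+\mu)c_2^2\log(2pq)\sqrt{1-\varepsilon r_{ij}}\big)$.

\begin{remark}\label{rem:noise}
Some assumption on $Y$ is necessary. Let $X$ have full column rank, let $q=1$, and let $y$ be proportional to the first column of $X(X^\T X)^{-1}$. Then $u=\pm(1,0,\dots,0)^\T$ for every $c_1\ge1$, however close $r_{12}$ is to one.
\end{remark}

\begin{remark}
If $Y$ is centered but not rescaled, the noise may have any covariance across columns. Let $Y=M+ZA$ for a fixed $A\ne0$, and define $\omega_A$ as in \eqref{eq:param} with $ZA$ in place of $Z$. With probability at least $1-(\theta e^{1-\theta})^d$, every optimal solution has $\beta\ge\theta\tau\|Av\|^2/\omega_A$. To see this, replace $b$ by $b\|Av\|^2$ in Steps 1 and 2, and take $\bigcup_N\set V_N$ dense in all of $\set V$. On $\{F_b^N>F_0\}$ the maximizer has $Av\ne0$. The map $\Phi=Xu(Av)^\T$ satisfies $\langle\Phi-\Phi',Z-Z'\rangle\ge0$, so $Z\mapsto Z+t\Phi$ is injective. Its Jacobian is $\det(I+(t/b)XPX^\T)$. Hence \eqref{eq:J1} and Step 5 hold with $L=\gamma_0=1$.
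\end{remark}

\section{Joint selection of grouped variables}

We next ask when whole groups are selected. Let $f_1,\dots,f_G$ be linearly independent standardized vectors, with $2\le G\le n-2$. Let $X^0$ consist of $m_g\ge2$ copies of each $f_g$, as in the grouped simulation of \cite{liu}. Put $m=\max_gm_g$. For a given $Y$, we consider standardized designs $X$ near $X^0$ and say that the model
\begin{itemize}
\item \emph{equalizes weights} if $|u_i-u_j|\to0$ within each group as $X\to X^0$, uniformly over optimal solutions;
\item \emph{selects jointly} if, for all $X$ in some neighborhood of $X^0$, the support of every optimal $u$ is a union of groups.
\end{itemize}
The case of a single group of identical columns is solved in \cite[Lemma III.1]{liu}, where the solution changes form at $c_1^2=p$.

\begin{thm}\label{thm:select}
Assume \eqref{eq:noise}, with any signal $M$.
\begin{itemize}
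\item[(i)] If $c_1^2>m$, then almost surely the model equalizes weights and selects jointly.
\item[(ii)] If $c_1^2=m$, then it almost surely equalizes weights, but with positive probability it does not select jointly.
\item[(iii)] If $c_1^2<m$, then with positive probability it does not equalize weights. If $c_1^2<m-1$, then with positive probability it has neither property.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Equal weights.} Let $c_1^2\ge m$. For the design $X^0$ we have $\tau>0$ because $K>m$, and $\gamma(Y)>0$ almost surely because $G\le n-2$. In Theorem~\ref{thm:main}(i) let $\theta\to0$, and then let $\gamma_0\to0$ and $L\to\infty$. Almost surely, every optimal solution for $X^0$ has $\beta>0$. Its vector $u$ is then a unit vector, is constant on groups, and is the unique maximizer of $a^\T u$ on $\set U$. The feasible set is fixed and compact, so limits of optimal solutions as $X\to X^0$ are optimal for $X^0$. Thus the model equalizes weights.

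\emph{Joint selection.} Let $c_1^2>m$. We use a semialgebraic dimension count, in the manner of \cite{drusvyatskiy}. Let $\set D$ be the set of $\bar a\in\real^G$ for which an entry vanishes, or two entries have equal absolute value, or
\begin{equation}\label{eq:quadric}
\Big(\sum_{h\in\set T}m_h(|\bar a_h|-|\bar a_g|)\Big)^2=c_1^2\sum_{h\in\set T}m_h(|\bar a_h|-|\bar a_g|)^2
\end{equation}
for some $g$ and some nonempty $\set T$ not containing $g$. On each orthant, \eqref{eq:quadric} is a nontrivial polynomial equation, since the coefficient of $\bar a_h^2$ for $h\in\set T$ is $m_h(m_h-c_1^2)\ne0$. Hence $\dim\set D\le G-1$.

Let $B=[f_1,\dots,f_G]^\T Y$. We claim that almost surely no optimal solution for $X^0$ has $\bar a=Bv\in\set D$. By the first part, we need only consider solutions with $\beta>0$. For these, the vector $\bar u$ of group sums of $u$ is a semialgebraic function of $\bar a$, and $\bar u^\T\bar a>0$. Put $\xi=B^\T\bar u/(\bar u^\T\bar a)$. By optimality of $v$, the pair $(v,\xi)$ lies in
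\[
\set C=\Big\{(v,\xi):v\in\set V,\ \xi^\T v=\max_{v'\in\set V}\xi^\T v'=1\Big\}.
\]
The map $(v,\xi,t)\mapsto v+t\xi$ is injective on $\set C\times(0,\infty)$, because $v$ is the projection of $v+t\xi$ onto $\set V$ and $t=(t\xi)^\T v$. Thus $\dim\set C\le q-1$. Given $(\bar a,v,\xi)$, the equations $Bv=\bar a$ and $B^\T\bar u=(\bar u^\T\bar a)\xi$ confine $B$ to an affine space of dimension $(G-1)(q-1)$. The exceptional matrices $B$ therefore lie in a semialgebraic set of dimension at most
\[
(G-1)+(q-1)+(G-1)(q-1)=Gq-1 .
\]
The columns of $Y$ are independent and have densities on the unit sphere of an $(n-1)$-dimensional space. Since $G\le n-2$, the matrix $B$ has a Lebesgue density. The claim follows.

Fix $Y$ outside these null sets, and suppose that a group $g$ is partly selected along a sequence $X\to X^0$. The multipliers are bounded. Along a subsequence, $(u,v,\beta,\lambda)$ converges to an optimal solution for $X^0$ and a pair satisfying \eqref{eq:kkt}, whose $\beta$ need not be the largest. A selected variable has $|a_i|\ge\lambda$ and an unselected one has $|a_i|\le\lambda$. So in the limit $\lambda=|\bar a_g|>0$ and $\|u\|_1=c_1$. Also $\|u\|=1$ by the first part.

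If the limiting $\beta$ is positive, then $\beta u=\soft(a,\lambda)$ gives \eqref{eq:quadric} with $\set T=\{h:|\bar a_h|>\lambda\}$. If it is zero, all selected variables have $|a_i|=\lambda$. There are at least $c_1^2>m$ of them, so two groups are tied. In both cases $\bar a\in\set D$, a contradiction. This proves (i).

\emph{Failure for $c_1^2\le m$.} Number the groups so that $m_1=m$. Choose a standardized $f_0$ orthogonal to $f_1,\dots,f_G$. Choose a standardized $y$ with $f_0^\T y>0$, $f_1^\T y>f_2^\T y>0$ and $f_g^\T y=0$ for $g>2$. For distinct numbers $t_1,\dots,t_p$ and for $i$ in group $g$, put
\[
x_i=\cos(\delta t_i)f_g+\sin(\delta t_i)f_0 .
\]
If $\delta=0$ and all columns of $Y$ equal $y$, then at every optimum $\pm Yv$ is one fixed positive multiple of $y$. By compactness, $\pm Yv$ stays close to this vector for all small $\delta$ and all $Y$ in a neighborhood of $[y,\dots,y]$. That neighborhood has positive probability. Fix $Y$ in it and let $\delta\downarrow0$. After a change of sign, every optimal solution has scores
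\[
a_i=f_g^\T Yv+\delta t_i\,f_0^\T Yv+O(\delta^2).
\]
The scores of group 1 exceed those of group 2, which exceed zero and the absolute values of all other scores, with gaps bounded below. Within a group, the scores differ by amounts of exact order $\delta$. In particular the largest score is unique, which implies $\beta>0$. Indeed, $\beta=0$ would force $u$ to be a coordinate vector and $c_1=1$, and then a slightly smaller $\lambda$ would give a positive multiplier. Let $\ell_1>\ell_2$ be the two largest scores in group 2.

If $c_1^2<m$, then $\zeta(\ell_1)\to\sqrt m>c_1$, so $\lambda>\ell_1$ by Lemma~\ref{lem:det}(ii). Thus $u$ is nonnegative and supported in group 1, with $\|u\|_1=c_1$ and $\|u\|=1$. For all small $\delta$,
\[
\sum_{i\text{ in group }1}(u_i-c_1/m)^2=1-c_1^2/m>0,
\]
so the weights do not equalize. If $c_1^2<m-1$, take one $t_i$ in group 1 equal to zero and the others close to one. At the lowest score of group 1, $\zeta$ is then close to $\sqrt{m-1}>c_1$, so that variable is not selected. This proves (iii).

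If $c_1^2=m$, let $\Sigma$ be the sum of $a_i-\ell_2$ over group 1, which is bounded away from zero. Then
\[
\|\soft(a,\ell_2)\|_1^2=(\Sigma+\ell_1-\ell_2)^2,\qquad m\|\soft(a,\ell_2)\|^2=\Sigma^2+O(\delta^2).
\]
Hence $\zeta(\ell_2)>c_1$, so $\lambda>\ell_2>0$ and $\zeta(\lambda)=c_1$. The scores in group 1 are distinct, so the Cauchy--Schwarz inequality gives $\zeta(\ell)<\sqrt m$ for $\ell\ge\ell_1$. Thus $\ell_2<\lambda<\ell_1$, and exactly one member of group 2 is selected. This proves (ii).
\end{proof}

\section{Examples and discussion}\label{sec:examples}

We test the sharpness of Theorem~\ref{thm:main} in two setups. Both have $q=c_2=1$, so that $R=1$ and we may take $v=1$.

\subsection{Setup 1: uncorrelated variables}

\begin{prop}
For every integer $d\ge1$ there is an instance with effective rank $d$ in which the probability in Theorem~\ref{thm:main}(i), with $\gamma_0=1/2$ and any fixed $L$, has exact order $\theta^d$ as $\theta\to0$.
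\end{prop}

\begin{proof}
Let $X$ have $p=d+1$ orthonormal columns, with $d<c_1^2<p$, $n\ge p+2$ and $M=0$. Then $K=p$, and each $H_s$ is a projection of rank $d$. The vector $a=X^\T y$ is independent of $\|w\|$ and has a positive continuous density on the open unit ball. Write $a=a_0\mathbf 1+a'$ with $a'\perp\mathbf 1$. The event
\[
1/4\le\sqrt p\,a_0\le1/2,\qquad\|a'\|<b\sqrt{1-c_1^2/p}
\]
has probability of order $b^d$ as $b\to0$. For small $b$, it implies $\gamma(Y)=1-\|a\|^2\ge1/2$, that all $a_i$ are positive, and that $\zeta(0)>c_1$. Hence $\|u\|_1=c_1$. If $\beta>0$, the support of $u$ has size at least $c_1^2>p-1$, so all weights are positive. Then \eqref{eq:kkt} gives $a'=\beta(u-c_1\mathbf 1/p)$, and $\beta=\|a'\|/\sqrt{1-c_1^2/p}<b$. So the event is contained in $\set B_b$, and $b$ is proportional to $\theta$.
\end{proof}

\subsection{Setup 2: grouped variables}

If $d\to\infty$ and $\PP(\set E_L)\to1$, Theorem~\ref{thm:main}(ii) gives \eqref{eq:main} with $1/b=(1+o(1))L\omega/\tau$, with probability tending to one. The weights themselves can attain half of this bound.

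\begin{prop}
For every $\eta>0$ there is a sequence of instances with $d\to\infty$ and $\PP(\set E_L)\to1$ in which, with probability tending to one, some pair of variables satisfies
\[
|u_i-u_j|\ge\frac{1}{2+\eta}\,\frac{L\omega}{\tau}\sqrt{2(1-r_{ij})}>0 .
\]
\end{prop}

\begin{proof}
Let $G\to\infty$, $n=G+2$, $c_1^2=\sqrt G$ and $\delta=n^{-2}$. Take orthonormal centered vectors $f_0,\dots,f_G$, and let group $g\ge1$ consist of the two columns $\sqrt{1-\delta^2}f_g\pm\delta f_0$. Then $\Lambda\le3$, so $\tau\sim c_1^2$ and $d\to\infty$. Take $M=nf_0$ and $L=n+2\sqrt n$. Then $\PP(\set E_L)\to1$, $\|w\|/L\to1$ and $f_0^\T y\to1$. Here and below, limits of random quantities are in probability.

The variables $z_g=f_g^\T w$, $g\ge1$, are independent and standard normal. Put $N=(1+\eta)c_1^2$, and define $\ell$ by $G\,\PP(|z_1|>\ell)=N$. Then $\ell\sim\sqrt{\log G}$, and the Gaussian tail asymptotics give $G\,\E(|z_1|-\ell)_+^j\sim j!\,N\ell^{-j}$ for each fixed $j$. By Chebyshev's inequality,
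\[
\sum_g(|z_g|-\ell)_+\sim N/\ell,\qquad\sum_g(|z_g|-\ell)_+^2\sim2N/\ell^2 .
\]
The $2G$ entries of $X^\T w$ differ from the corresponding $z_g$ by $O_{\PP}(1/n)$, uniformly. Therefore
\[
\|\soft(X^\T w,\ell)\|_1\sim2N/\ell,\qquad\|\soft(X^\T w,\ell)\|\sim2\sqrt N/\ell .
\]
Their ratio is asymptotic to $\sqrt{1+\eta}\,c_1$. Lemma~\ref{lem:det}(ii) at level $\ell/\|w\|$ now gives $\beta\|w\|\le(2+o(1))\sqrt N/\ell$. Also, $u^\T a\le c_1\ell+\|\soft(a,\ell)\|$ for all $u\in\set U$ and all $a$, so
\[
\omega\le c_1\ell+\big(2G\,\E(|z_1|-\ell)_+^2\big)^{1/2}=(1+o(1))\,c_1\ell .
\]
Together these bounds give
\begin{equation}\label{eq:upper}
\beta\le\big(2\sqrt{1+\eta}+o(1)\big)\frac{\tau}{L\omega}.
\end{equation}

By Theorem~\ref{thm:main}(ii), we also have $\beta\ge c_1/(3n\ell)$ with probability tending to one. The weights in a group then differ by at most $2\delta/\beta=o(1/c_1)$, while $\|u\|_\infty\ge\|u\|^2/\|u\|_1\ge1/c_1$. So in the group containing the largest weight, both weights are nonzero and have the same sign. For this pair, \eqref{eq:kkt} gives $|u_i-u_j|=|f_0^\T y|\,\|x_i-x_j\|/\beta$. The result follows from \eqref{eq:upper}, since $2\sqrt{1+\eta}<2+\eta$.
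\end{proof}

\section{Conclusion}

The grouping effect of simplified SCCA is governed by the multiplier of its L2 constraint. Under Gaussian noise and for any signal, this multiplier is unlikely to fall much below $\tau/(L\omega)$. This yields an explicit grouping inequality that is sharp up to a factor of two in the worst case. The analysis also gives a rule for tuning: to group up to $m$ nearly identical variables, the budget should satisfy $c_1>\sqrt m$.

Three limitations remain. The probability bounds concern global optima, which alternating optimization need not find. The joint selection theorem gives no explicit size for the neighborhood of $X^0$. Finally, the sharpness examples have $q=1$, so they do not settle the best dependence on $q$ and $c_2$.

\end{document}
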